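# Thirty Pair-Force Steps Make the Distance Histogram Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The histogram of pairwise distances is the simplest invariant of a point cloud, and it does not determine the cloud. Complete architectures repair this by storing hidden features on points or on pairs of points. The recent architecture of Dym, Amir, Dang and Morris needs only invariant features and a vector frame at each point.

We prove that hidden features can be removed altogether, at a depth independent of the number of points. Move the points thirty times by central pair forces, and then read off the distance histogram. This separates any two non-congruent clouds of distinct points in $\mathbb R^3$, including all symmetric and degenerate ones. For identical points, one analytic network with 121 parameters separates any given pair of any size, for almost every choice of parameters. The energy reached after thirty steps of gradient descent on a generic pair potential does the same. The main step is a dichotomy: within eight layers, the forces either isolate a subset of the cloud, which then serves as memory for the other points, or they stabilize and form a Jordan algebra.

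## 1 Introduction

Models for molecules and shapes are usually built to be invariant to rigid motions and to relabeling of the points. Such a model is *complete* if it distinguishes all inputs that these symmetries do not identify. Completeness leads to universal approximation, so it is natural to ask how little machinery it requires.

The simplest invariant model is a pair energy $\sum_{i<j}\psi(\|x_i-x_j\|^2)$, which sees only the distance histogram. This histogram determines generic clouds, but not all clouds [4]. Passing scalar messages along distances remains incomplete at every depth [17]. Dym, Amir, Dang and Morris [7] showed that completeness is attained once each point also stores two equivariant vectors and projects the cloud onto the frame they generate.

We study a model that stores nothing except the current positions. Its layers are

$$x_i\ \longleftarrow\ x_i+\sum_{j}\phi(\|x_i-x_j\|^2)\,(x_i-x_j),$$

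and its readout is a pair energy. This model has no operation that computes a scalar at a point. It cannot directly count the neighbors of a point or measure its distance to the centroid. The two ends of a pair also receive equal and opposite updates. So it cannot directly perform even the first layer of [7].

**Main contribution.** We prove that thirty such layers are complete for clouds of distinct points in $\mathbb R^3$, up to isometries and permutations (Theorem 4.1). The depth does not depend on the size of the cloud, and the points may carry arbitrary charges. We then give a fixed analytic realization, global separation and universality, and a version for ordinary gradient descent.

**Significance.** The theorem shows that node embeddings, frames, cross products and tensor features are all unnecessary for completeness at constant depth. One evaluation takes $O(n^2)$ operations, and only the $3n$ coordinates are updated between layers. The theorem also turns generic reconstruction from distances into a statement without exceptions: every cloud is determined by how its distance histogram responds to a bounded number of pair-force steps.

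### 1.1 Related work

**Complete architectures.** High-order tensor features are complete when their order is large enough [8, 12]. Geometric Weisfeiler–Leman tests are complete using features on pairs [6, 11]. The closest work is [7]. The last stage of our proof follows its division into clouds that admit a frame and clouds that are balanced in the sense of Leech [15]. We also use its lemma on color-balanced sets. Unlike our model, that architecture separates mirror images and allows repeated points (see Section 6).

**Pair-force layers.** Our layer is the backflow transformation of Feynman and Cohen [10], which was iterated in [19]. It is also an Euler step of the equivariant flow of Köhler, Klein and Noé [14], and the coordinate update of EGNN [16] with all features deleted. Agrachev and Letrouit [1] prove controllability for generic equivariant vector fields, and ask what can be said for pairwise interactions. We know of no earlier completeness theorem for these layers at bounded depth.

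**Enriched histograms.** Keresztély et al. [13] seek inexpensive analytic invariants that distinguish all point sets. They augment a histogram with barycenter information and separate the standard counterexamples, without claiming completeness.

## 2 Background

**Point clouds.** A *cloud* is a tuple $\mathcal X=((x_i,q_i))_{i\in[n]}$ with pairwise distinct positions $x_i\in\mathbb R^3$ and *charges* $q_i\in\mathbb R^d$. The case $d=0$ describes identical points. Two clouds are *congruent* if an isometry of $\mathbb R^3$ and a permutation carry one to the other, preserving charges. Reflections are allowed.

**Completeness.** A family of invariant functions is *complete* if every non-congruent pair is separated by some member of the family. A single invariant map is *globally separating* if it separates all non-congruent pairs.

**Color-balanced sets.** A finite colored set $\Omega\subset S^2$ is *color-balanced* if the following holds for every $u\in\Omega$, every $t$ and every color: the points $v$ of that color with $u\cdot v=t$ sum to a multiple of $u$. We use the following result. Its proof rests on Leech's classification and a finite computation in exact arithmetic.

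**Lemma 2.1** ([7, Lemma A.2]). *Suppose two color-balanced sets have the same multiset of colors and the same multiset of inner products of ordered pairs. Then a color-preserving rotation maps one onto the other.*

## 3 An architecture without hidden features

Starting from $x_i^{(0)}=x_i$, a *pair-force network* of depth $T$ computes

$$x_i^{(t)}=x_i^{(t-1)}+\sum_{j\ne i}\phi_t\big(q_i,q_j,\|x_i^{(t-1)}-x_j^{(t-1)}\|^2\big)\big(x_i^{(t-1)}-x_j^{(t-1)}\big),\qquad t\in[T],\tag{1}$$

$$E(\mathcal X)=\sum_{i<j}\psi\big(q_i,q_j,\|x_i^{(T)}-x_j^{(T)}\|^2\big).\tag{2}$$

The scalar functions $\phi_t$ and $\psi$ are symmetric in the two charges. The layers commute with isometries and permutations, so $E$ is invariant.

## 4 Completeness theorem

**Theorem 4.1 (Completeness at constant depth).** *For every $n$ and $d$, pair-force networks of depth $30$ are complete.*

*Proof idea.* Appendices A–E contain the full proof. We call the position arrays that the layers can produce *states*, and we color each pair of points by its distances in all states.

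*1. Growth or stabilization.* The states sweep out an irreducible variety of shapes. Its dimension increases with each layer until the coloring stabilizes. Once the dimension exceeds six, some nonzero state places two points at the centroid. Pushing apart the diametral pairs then isolates a proper subset of the cloud, which we call an *anchor*.

*2. An anchor serves as memory.* Collapse the anchor to a single position. The distances from that position then store information about the individual points outside it. This simulates a round of node labeling in four layers.

*3. The stable case.* If the coloring stabilizes, the force operators form a Jordan algebra. We use it to show that, in the absence of an anchor, every state lies on a sphere, apart from a possible center. There is then no node information to store.

*4. Node labels are enough.* Five rounds of node labeling determine the cloud. Either some point has a frame from which the cloud can be reconstructed, or Lemma 2.1 applies. ∎

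## 5 Globally complete realization and universality

The results of this section are proved in Appendix E.

### 5.1 A single head

For $b\in\mathbb R$ and $u,v\in\mathbb R^d$, define the kernel

$$k_{b,u,v}(q,q',s)=e^{-bs}\big(e^{u\cdot q+v\cdot q'}+e^{u\cdot q'+v\cdot q}\big).$$

Let $E_\theta$ be the network of depth $30$ in which each $\phi_t$ is a linear combination of two kernels and $\psi$ is one kernel. The vector $\theta$ collects all coefficients and kernel parameters. Its length is independent of $n$, and equals $121$ when $d=0$.

**Theorem 5.1 (Pairwise separation).** *For any two non-congruent clouds, $E_\theta(\mathcal X)\ne E_\theta(\mathcal X')$ for Lebesgue almost every $\theta$.*

In particular, the steps may be arbitrarily small.

### 5.2 Independent heads and universality

**Corollary 5.2.** *Fix $n$, $d$ and $H\ge 2n(d+3)+1$. For almost every $(\theta_1,\dots,\theta_H)$, the analytic map $(E_{\theta_1},\dots,E_{\theta_H})$ is globally separating. Its compositions with feed-forward networks approximate every continuous invariant function uniformly on compact sets of clouds.*

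### 5.3 Gradient descent on one potential

Take $d=0$. For a polynomial $p$, put $E_p=\sum_{i<j}p(\|x_i-x_j\|^2)$, and let $\Phi_p(X)=X-\nabla E_p(X)$ be one step of gradient descent.

**Corollary 5.3.** *For every $n$ there is a degree $D$ such that any two non-congruent $n$-point clouds satisfy $E_p(\Phi_p^{30}X)\ne E_p(\Phi_p^{30}X')$ for almost every polynomial $p$ of degree at most $D$.*

## 6 Limits of the architecture

The network is invariant to reflections by construction. Two further restrictions also hold at every depth.

**The input positions must be distinct.** Compare a unit equilateral triangle with multiplicities $4,1,1$ and a unit segment with multiplicities $3,3$. Each has nine pairs at distance one and six pairs at distance zero. Every layer dilates both by the same factor, so they are never separated.

**The dimension matters.** Take the Shrikhande graph and the $4\times4$ rook's graph, which are non-isomorphic and strongly regular with parameters $(16,6,2,2)$. Embed each in its six-dimensional eigenspace, as in [5]. The resulting two-distance sets are not congruent, but have equal histograms. Again every layer dilates both by the same factor. So Theorem 4.1 fails in $\mathbb R^6$.

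## 7 Conclusion and future directions

A bounded number of central pair-force steps makes the distance histogram complete in three dimensions. We have not optimized the constant $30$, and we do not know whether a single step suffices. Our statements concern exact separation. Numerical stability and performance on learning tasks remain to be studied.

## Appendix A. Edge colors and node labels

Fix two clouds of $n$ points and center each of them. For $n\le3$, the histogram of distances and charge pairs already determines a cloud, so assume $n\ge4$.

Stack both clouds into $X\in\mathbb R^{2n\times3}$. An *edge* is an unordered pair of points of the same cloud. Means, sums and Gram matrices are taken separately in each cloud, so Gram matrices are block diagonal. One quantity *determines* another if it does so through a function common to both clouds.

Edge weights $w$ define a Laplacian by $(LY)_i=\sum_jw_{ij}(y_i-y_j)$. For an edge coloring $\chi$, let $\mathcal L(\chi)$ be the space of Laplacians whose weights are determined by the color. Let $L_c$ have weight one on the color $c$ and zero elsewhere. The constant weights $1/n$ act as the identity on centered arrays, so $I\in\mathcal L(\chi)$.

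**States and colors.** We define these together, by recursion.

- The *states of depth $0$* are the multiples of $X$.
- The color $\chi_t(e)$ records the unordered pair of charges of $e$ and the length of $e$ in each state of depth $t$.
- The *states of depth $t+1$* are the arrays $LY$, where $L\in\mathcal L(\chi_t)$ and $Y$ has depth $t$.

A state of depth $t$ also has every larger depth. The states of depth $t$ form the image of a polynomial map on a vector space, and they include $X$. Hence those that are injective on each cloud are dense among them. An edge function or edge set is *known at depth $t$* if $\chi_t$ determines it.

Let $\mathcal G_t$ be the span of the Gram matrices of the states of depth $t$. For $S\in\mathcal G_t$, put $s_{ij}(S)=S_{ii}+S_{jj}-2S_{ij}$. Let $\Lambda(S)\in\mathcal L(\chi_t)$ be the Laplacian with these weights. The rows of $S$ sum to zero, so the weights determine $S$, and

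$$\operatorname{tr}(\Lambda(S)S)=\sum_e s_e(S)^2>0\qquad\text{for }S\ne0.\tag{3}$$

**Node labels.** A point with $x_i=0$ is a *center*. Each cloud has at most one. Put $\kappa_0=\chi_0$. The *states of round $r\ge1$* are the arrays $L'LX$ with $L,L'\in\mathcal L(\kappa_{r-1})$.

- The *label* $h_r(i)$ records $q_i$ and the norm $\|y_i\|$ in each state $Y$ of round $r$.
- The color $\kappa_r(e)$ records $\kappa_{r-1}(e)$, the length of $e$ in each state of round $r$, and the *label set* $\{h_r(i): i\in e,\ x_i\ne0\}$.

Centers are left out of label sets because the network cannot always identify them. In a regular hexagon with its center, for example, spokes and sides have equal lengths in every state.

Call a coloring *matched* if each color occurs equally often in the two clouds.

**Proposition A.1.** *If $\chi_{30}$ is matched, then $\kappa_5$ is known at depth $30$.*

**Proposition A.2.** *If $\kappa_5$ is matched, then the clouds are congruent.*

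Together these show that $\chi_{30}$ is not matched for a non-congruent pair. Appendix E deduces Theorems 4.1 and 5.1 from this fact.

## Appendix B. Proof of Proposition A.1

Assume that $\chi_{30}$ is matched. Then a known edge set has the same size in both clouds. We refer to this as *counting*.

A *clique* $K$ is a set with the same number $|K|$ of points in each cloud. It is *known* if the set of edges inside it is known. Let $P_K$ be the Laplacian with weight $1/|K|$ on these edges. It subtracts the mean over $K$ on $K$, and gives zero elsewhere. An *anchor* is a known clique with $2\le|K|\le n-1$.

### B.1 An anchor serves as memory

**Lemma B.1.** *If the charges are not all equal, or if an anchor is known at depth $8$, then $\kappa_5$ is known at depth $29$.*

*Proof.* We first find cliques $A,B$, known at depth $10$, that cover all points and of which neither contains the other. They will satisfy one of two conditions:

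- (a) They are disjoint.
- (b) In each cloud they share exactly one point $o$, which is the center.

If the charges are not all equal, let $A$ consist of the points with one chosen charge, and let $B$ be its complement. The size of $A$ agrees in the two clouds, because $(n-1)|A|$ edge ends carry that charge. This gives (a).

Otherwise let $A$ be the anchor. Let $B$ be its complement, together with the point $o\in A$ at the mean of $A$ if there is one. The edges inside $B$ are exactly those of length zero in $P_AX$. By counting, $o$ exists in both clouds or in neither. If it does not exist, we have (a).

If $o$ exists, consider the edges inside $A$ of length zero in $P_BX$. If $o$ is also the mean of $B$, these are all the edges of $A$. In that case $x_o=0$, and we have (b). If not, they are the edges inside $A\setminus\{o\}$, and removing $o$ from $A$ gives (a). By counting, the same alternative holds in both clouds.

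A *cross edge* joins some $i\in A\setminus B$ to some $k\in B\setminus A$. Define

$$R_A=P_A+\tfrac{|B|}{n}(I-P_A-P_B),$$

and define $R_B$ symmetrically. In case (a), every centered $Y$ satisfies

$$(R_AY)_i-(R_AY)_k=y_i\qquad\text{on each cross edge.}\tag{4}$$

In case (b), (4) holds whenever $y_o$ equals the mean of $Y$ over both $A$ and $B$, since all three vectors then vanish. This condition holds for $Y=X$.

Suppose that the states of round $r$ have depth $t$ and satisfy (4) and its analogue for $B$. Suppose also that $A$ and $B$ are known at depth $t$. Then at depth $t+1$ the color of a cross edge determines the label of its end in $A$ and the label of its end in $B$. This includes their charges, by the choice of $A$.

For a label $a$ of non-central points, let $L^a$ have weight one on the cross edges whose end in $A$ has label $a$. On $A$, the state $L^aR_AX$ equals $|B\setminus A|\,x_i$ at points with label $a$, and zero elsewhere. An edge inside $A$ therefore has nonzero length in this state exactly when $a$ belongs to its label set. The same argument applies to $B$.

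Thus $\kappa_r$ is known at depth $t+2$, and the states of round $r+1$ have depth $t+4$. Starting from $r=1$ and $t=10$, we obtain $\kappa_5$ at depth $28$.

It may happen in case (b) that some state $Y$ of the current round has $y_o$ different from its mean over, say, $A$. The edges inside $B$ of length zero in $P_AY$ are then those inside $B\setminus\{o\}$. By counting, this holds in both clouds. Removing $o$ from $B$ puts us permanently in case (a), at the cost of one layer. ∎

### B.2 Finding an anchor

A point is *inner* in a state if its distance to every point of its cloud is strictly less than the diameter of that cloud. If the diameter is positive, a point at the centroid is inner.

**Lemma B.2.** *Suppose that a state of depth $t$ has two inner points in one cloud, and that $\chi_{t+1}$ is matched. Then an anchor is known at depth $t+1$.*

*Proof.* Being inner is an open condition, so we may take the state $Y$ to be injective on each cloud. The two diameters agree by counting. Let $L$ have weight one on the edges attaining the diameter, and put $W=LY$. Then $w_i=0$ at inner points.

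If $ij$ attains the diameter and $k\ne i$, the inequality $\|y_k-y_j\|\le\|y_i-y_j\|$ gives

$$2(y_i-y_j)\cdot(y_i-y_k)\ge\|y_i-y_k\|^2>0.$$

Hence $(w_i-w_k)\cdot(y_i-y_k)>0$ unless both $i$ and $k$ are inner. So the edges of length zero in $W$ are exactly those between inner points. By counting, both clouds have the same number of inner points, and this number lies between $2$ and $n-2$. ∎

**Lemma B.3 (Growth or stabilization).** *Either an anchor is known at depth $8$, or $\mathcal G_t=\mathcal G_5$ for all $t\ge5$.*

*Proof.* Let $\Gamma_t$ be the real Zariski closure of the set of Gram matrices of states of depth $t$. These varieties are irreducible and nested, and $\dim\Gamma_0=1$.

Suppose $\dim\Gamma_{t+1}=\dim\Gamma_t$ for some $t\le5$. Then the two varieties coincide, so $\mathcal G_{t+1}=\mathcal G_t$. The space $\mathcal G_t$ fixes the partition into $\chi_t$-colors, and

$$\mathcal G_{t+1}=\operatorname{span}\{LSL: L\in\mathcal L(\chi_t),\ S\in\mathcal G_t\}.$$

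So the sequence is constant from $t$ on.

Otherwise $\dim\Gamma_6\ge7$. At a generic parameter value, with state $Y$, the differential of the Gram map has an image of dimension at least seven. Each $S$ in this image lies in $\mathcal G_6$, and has the form $WY^\top+YW^\top$ in each cloud. If $S\ne0$, then (3) gives

$$2\langle\Lambda(S)Y,W\rangle=\operatorname{tr}(\Lambda(S)S)>0.$$

So $S\mapsto\Lambda(S)Y$ is injective on the image. The linear space $\mathcal L(\chi_6)Y$ of states of depth $7$ therefore has dimension at least seven.

Vanishing at two chosen points of the first cloud imposes six linear conditions, so some nonzero state of depth $7$ does so. By counting, it is nonzero on both clouds. The two points are inner, and Lemma B.2 applies. ∎

### B.3 The remaining case

By Lemmas B.1 and B.3, we may now assume the following.

> **(S)** All charges are equal, $\mathcal G_t=\mathcal G_5$ for all $t\ge5$, and no anchor is known at any depth.

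In particular, the coloring is matched at every depth. Appendix C proves the next lemma.

**Lemma B.4.** *Under (S), in each cloud, every state vanishes at the center, if there is one, and has constant norm on the other points.*

We claim that either both clouds have a center or neither does. Suppose that only the second has one. By Lemma B.4, the edges at this center all have one color. There is another color $c$, since a regular simplex has no vertex at its centroid.

At a non-central point $i$, the number $2x_i\cdot(L_cX)_i$ equals the degree of $i$ in color $c$ times the squared length of that color. By Lemma B.4 and polarization, this number is constant in each cloud. So $c$ is $k$-regular on $n$ points in the first cloud, and $k'$-regular on $n-1$ points in the second. Counting gives $nk=(n-1)k'$ with $1\le k'\le n-2$, which is impossible.

Each state has the same total squared norm in the two clouds, by counting. It therefore has the same norm at all non-central points of both clouds. By induction on $r$, the label $h_r$ is constant on these points and $\kappa_r$ is known at depth $5$. This proves Proposition A.1. ∎

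## Appendix C. Proof of Lemma B.4

We work within one cloud. Write $\mathcal G$ and $\mathcal L$ for the stable spaces restricted to it, and put $G=XX^\top$. Assumption (S) has two consequences.

- **(S1)** No nonzero state has two inner points. In particular, none vanishes at two points.
- **(S2)** No state takes exactly two values with one of them taken only once.

The first is Lemma B.2. For the second, such a state has $\binom{n-1}2$ edges of length zero, in the other cloud as well. Only a partition into parts of sizes $n-1$ and $1$ has that many internal edges. So we would obtain an anchor.

### C.1 A Jordan algebra

Let $U\subset\mathbf 1^\perp\subset\mathbb R^n$ be the span of the columns of all states. We regard $\mathcal G$ and $\mathcal J:=\mathcal L|_U$ as subspaces of $\operatorname{Sym}(U)$, with the trace inner product. The space $\mathcal G$ contains a positive definite element $S_0$. For $J\in\mathcal J$, it is preserved by $S\mapsto JSJ$. By polarization, it is also preserved by $D_JS:=JS+SJ$.

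Let $\pi$ be the orthogonal projection onto $\mathcal G$. By (3), the map $S\mapsto\pi(\Lambda(S)|_U)$ is injective on $\mathcal G$. Hence $\pi(\mathcal J)=\mathcal G$.

On the other hand, the space

$$\mathcal J'=\{J\in\operatorname{Sym}(U):D_J\mathcal G\subset\mathcal G\}\supset\mathcal J$$

injects into $\mathcal G$ by $J\mapsto D_JS_0$. Comparing dimensions gives $\mathcal J'=\mathcal J$. Since $D_{J^2}S=D_J^2S-2JSJ$, the space $\mathcal J$ is closed under squaring. It is thus a Jordan algebra, and it contains the spectral projections of its elements. (Jordan algebras arising from symmetric edge colorings go back to [18].)

The maps $S\mapsto JSJ$ and $D_J$ are self-adjoint and preserve $\mathcal G$, so they commute with $\pi$. Put $Z=\pi(I)$. Taking $J=2P-I$ for projections $P\in\mathcal J$ shows that $Z$ commutes with $\mathcal J$. Moreover, $\pi(J)=\frac12\pi(D_JI)=ZJ$. Therefore

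$$\mathcal G=Z\mathcal J,$$

and $Z$ is invertible because $S_0$ is.

Decompose $\mathcal J=\bigoplus_\alpha\mathcal J_\alpha$ into simple ideals [9, Chapter III]. Their units $e_\alpha$ are the projections onto the summands of an orthogonal decomposition $U=\bigoplus U_\alpha$. We have $G=\sum G_\alpha$, where $G_\alpha=e_\alpha G\in Z\mathcal J_\alpha$. Each $G_\alpha$ is nonzero, by the definition of $U$. If $\mu_\alpha$ is the least rank of a nonzero projection in $\mathcal J_\alpha$, it follows that

$$\sum_\alpha\mu_\alpha\le\sum_\alpha\operatorname{rank}G_\alpha=\operatorname{rank}G\le3.\tag{5}$$

We use two elementary facts.

**(R1)** *For each nonzero $J\in\mathcal J$, some nonzero state has all its columns in the range of $J$.* Indeed, take $JY$ for a suitable state $Y$.

**(R2)** *A simple Jordan algebra $\mathcal K\subset\operatorname{Sym}(W)$ containing $I$ and a rank-one matrix $uu^\top$ equals $\operatorname{Sym}(W)$.*

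To prove (R2), put $W_0=\mathcal Ku$. Since $Juu^\top J\in\mathcal K$ for $J\in\mathcal K$, we have $\operatorname{Sym}(W_0)\subset\mathcal K$. Any $w\in W_0$ equals $J'u$ for some $J'\in\operatorname{Sym}(W_0)$. Then $Jw=(JJ'+J'J)u-J'Ju\in W_0$. So $W_0$ is invariant, and $\operatorname{Sym}(W_0)$ is a nonzero ideal. It must be all of $\mathcal K$, and so $W_0=W$.

### C.2 Classes of points

Let $\mathcal D\subset\mathbb R^n$ be the space of diagonals of elements of $\mathcal G$. Two points lie in the same *class* if every $f\in\mathcal D$ takes the same value on them.

Let $\Pi$ be the projection onto $\mathbf1^\perp$. Write $\tilde f=\Pi f$, $\tilde{\mathcal D}=\Pi\mathcal D$ and $\Delta_f=\Pi\operatorname{diag}(f)\Pi$. If $S\in\mathcal G$ has diagonal $f$, expanding the weights $s_{ij}(S)$ gives

$$\Lambda(S)=n\Delta_f+2S+(\operatorname{tr}S)I\qquad\text{on }\mathbf1^\perp.\tag{6}$$

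A *block* is an eigenspace $W$ of $Z$ inside some $U_\alpha$. Denote its eigenvalue by $z_W$. By simplicity, restriction identifies $\mathcal J_\alpha$ with $\mathcal J|_W$. By (6), each $\Delta_f$ preserves $W$ and acts on it as an element of $\mathcal J|_W$. There are two kinds of blocks.

*Split blocks: $\tilde{\mathcal D}\perp W$.* Here $\Delta_f$ acts on $W$ as pointwise multiplication by $f$. The indicator of a class $a$ is a polynomial in a generic $f\in\mathcal D$. Multiplication by it therefore acts on $W$ as a projection $E_a^W\in\mathcal J_\alpha$. These projections are mutually orthogonal and sum to $e_\alpha$.

*Polar blocks: $\tilde{\mathcal D}\not\perp W$.* Choose $f\in\mathcal D$ that separates the classes and is not orthogonal to $W$. Then $\Delta_f$ has an eigenvector $u\in W$, with eigenvalue $\lambda$ say, such that $\langle f,u\rangle\ne0$. The eigenvector equation says that $(f-\lambda)u$ is a nonzero constant. Thus $u\propto1/(f-\lambda)$ is nowhere zero, its level sets are the classes, and the eigenvalue is simple. By (R2), $\mathcal J|_W=\operatorname{Sym}(W)$.

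For a polar block we also have

$$\dim\tilde{\mathcal D}\ge2\ \Longrightarrow\ \tilde{\mathcal D}\subset W.\tag{7}$$

Indeed, $[\Delta_f,\Delta_g]=\frac1n(\tilde g\tilde f^\top-\tilde f\tilde g^\top)$. If $\tilde g$ is independent of $\tilde f$, this is a nonzero multiple of a quarter-turn of their plane. The projection onto $W$ commutes with it, so on that plane the projection is zero or the identity. It is not zero, because $\tilde f\not\perp W$.

### C.3 Each $U_\alpha$ is a single block

Suppose that $U_\alpha$ contains at least two blocks. A projection of rank $\mu_\alpha\le3$ in $\mathcal J_\alpha$ is nonzero on each of them, so it has rank one on one of them. By (R2), $\mathcal J_\alpha\cong\operatorname{Sym}(\mathbb R^m)$ for some $m$.

**Case $m\ge2$.** For $J\in\mathcal J_\alpha$, let $f_J$ be the diagonal of $ZJ$. Compare (6) on two blocks $W\ne W'$ of $U_\alpha$. This gives the following identity in $\mathcal J_\alpha$:

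$$n\big(\Delta_{f_J}|_W-\Delta_{f_J}|_{W'}\big)=2(z_{W'}-z_W)J.\tag{8}$$

Hence $J\mapsto\tilde f_J$ is injective, and $\dim\tilde{\mathcal D}\ge m(m+1)/2>m$. A polar block would have dimension $m$, which contradicts (7). So all blocks of $U_\alpha$ are split.

By (8), the differences $E_a^W-E_a^{W'}$ span $\mathcal J_\alpha$. They sum to zero, and at most $2m$ of them are nonzero. Thus $m(m+1)/2\le2m-1$, which forces $m=2$ and equality. Consequently each block is supported on exactly two classes, and different blocks of $U_\alpha$ share no class.

Let $a$ and $a'$ be the classes supporting $W$. The range of $E_a^W\in\mathcal J_\alpha$, taken in all of $U_\alpha$, vanishes on $a'$. The class $a'$ has at least two points, because it supports a nonzero vector of sum zero. By (R1), this contradicts (S1).

**Case $m=1$.** Now every Laplacian in $\mathcal L$ acts on $U_\alpha$ as a scalar, and $G_\alpha$ is a nonzero multiple of $Ze_\alpha$. Put $Y=e_\alpha X$ and $f_i=\|y_i\|^2$. Since $\dim U_\alpha\ge2$, (5) gives $G=G_\alpha+zz^\top$ for some $z\in\mathbb R^n$, possibly zero.

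Call an edge *level* if $z_i=z_j$. Level edges exist: otherwise the collinear state $X-Y$ would have $n-2\ge2$ inner points. Let $L\in\mathcal L$ have weight $\|x_i-x_j\|^{-2}=\|y_i-y_j\|^{-2}$ on level edges, and zero elsewhere. It acts on $U_\alpha$ as a scalar $\lambda>0$.

Let $\nu_i$ be the number of level edges at $i$. Expanding $2y_i\cdot(LY)_i$ gives

$$2\lambda f=\nu+Lf.\tag{9}$$

(A one-dimensional form of this identity is familiar from the zeros of Hermite polynomials [2].) The function $\nu$ is constant on the level sets of $z$. So $L\nu=0$, and hence $\nu\perp U_\alpha$. Pairing (9) with $u\in U_\alpha$ yields $2\lambda\langle f,u\rangle=\lambda\langle f,u\rangle$. Thus $f\perp U_\alpha$.

By (6), the operator $n\operatorname{diag}(f)+2G_\alpha$ is therefore scalar on $U_\alpha$. Each block of $U_\alpha$ is supported on one level set of $f$, and different blocks use different level sets. It follows that $Y$ has at least two different nonzero radii, and that $y_i\perp y_j$ whenever $f_i\ne f_j$.

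If $\dim U_\alpha=2$, the nonzero points of $Y$ lie at $\pm r_1$ and $\pm r_2$ on two perpendicular axes, with $r_1>r_2$. All four positions are occupied, since $Y$ is centered. The points on the second axis are inner, which contradicts (S1).

If $\dim U_\alpha=3$, then $z=0$ and $\nu=n-1$. Rescale so that $\max f=1$, and put $\epsilon_j=1-f_j$ and $\sigma=\sum_j\epsilon_j$. Summing (9) gives $2\lambda(n-\sigma)=n(n-1)$. At a point where $f=1$, equation (9) then reads

$$\sum_j\frac{\epsilon_j}{2-\epsilon_j}=\frac{(n-1)\sigma}{n-\sigma}.$$

Some $\epsilon_j$ lies strictly between $0$ and $1$. If $\sigma\ge1$, the left side is less than $\sigma$, while the right side is at least $\sigma$. If $\sigma<1$, the left side is at most $\sigma/(2-\sigma)$, which is less than the right side. Both cases are contradictory.

### C.4 Conclusion

Each $U_\alpha$ is now a block. Suppose that one of them, $W$, is polar. Then $\operatorname{Sym}(W)\subset\mathcal J$. By (R1), each nonzero $w\in W$ is, up to scale, the coordinate vector of a collinear state.

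Suppose $\dim W\ge2$. If all $w\in W$ agree at some pair of points, then a nonzero $w$ vanishes at both. Otherwise a generic $w$ is injective, and has $n-2$ inner points. Both possibilities contradict (S1).

So $W=\mathbb Ru$, where $u$ is nowhere zero and its level sets are the classes. Apply to $u$ the Laplacian of the edges joining its maximum to its minimum. The result is a nonzero element of $W$ that vanishes on every intermediate class. Hence there are exactly two classes, and $\tilde{\mathcal D}\subset W$.

Since $U$ separates points, there is another block. It is orthogonal to $W$, and therefore split. By (R1), some nonzero state is supported on one class. By (S1), the other class is a single point. Then $u$ contradicts (S2).

So all blocks are split, and some nonzero state is supported on a single class $a$. By (S1), at most one point lies outside $a$. Multiplication by the indicator of such a point preserves $U\subset\mathbf1^\perp$, so all states vanish there. On $a$, every state has constant norm by the definition of a class. ∎

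## Appendix D. Proof of Proposition A.2

Assume that $\kappa_5$ is matched. We use the following consequence of polarization throughout. Let $\mathcal L=\mathcal L(\kappa_{r-1})$, let $W\in\mathcal LX$, and let $Y,Y'\in\mathcal LW$. Then $h_r(i)$ determines $y_i\cdot y_i'$, and $\kappa_r(ij)$ determines $(y_i-y_j)\cdot(y_i'-y_j')$.

### D.1 Counting points and neighbors

For $1\le r\le5$, each $h_r$-label of non-central points occurs equally often in the two clouds. Indeed, a label that occurs $p$ times belongs to $\binom n2-\binom{n-p}2$ label sets. This number determines $p$, except that it does not distinguish $n$ from $n-1$. If both values occurred, the remaining point would be a center. The clouds would then have different values of $\sum_i\|x_i\|^2=\frac1n\sum_{i<j}\|x_i-x_j\|^2$, which is impossible.

Consequently both clouds have a center, or neither does. The edge colors determine the multiset of charges, so the centers have equal charges.

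For an $h_r$-label $a$, write $P_a=P_K$, where $K$ consists of the points labeled $a$ and the center, if any. The edges inside $K$ are those with label set $\{a\}$. Hence $P_a\in\mathcal L(\kappa_r)$.

Call a coloring *$r$-admissible* if it has three properties:

- It is determined by $\kappa_r$.
- It determines the length in $X$ and the $h_r$-label set of each edge.
- The color of the edge from $i$ to the center, if there is a center, is determined by $h_r(i)$.

For example, the coloring $\omega_r$ by length and $h_r$-label set is $r$-admissible.

**Lemma D.1.** *For an $r$-admissible coloring and a non-central point $i$, the label $h_{r+1}(i)$ determines the degree of $i$ in every color.*

*Proof.* Let $a=h_r(i)$, and let $c$ be a color of squared length $s$ whose label set contains $a$.

Suppose the label set is $\{a\}$. Each non-central $c$-neighbor of $i$ contributes $s/2$ to $x_i\cdot(L_cX)_i$. The contribution of the center is determined by $a$. So the degree is determined.

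Suppose the label set has two elements. Then $(L_cP_aX)_i=\deg_c(i)\,(P_aX)_i$. Points labeled $a$ have the same nonzero radius, so $(P_aX)_i\ne0$ unless $|K|=1$. In that case $\deg_c(i)$ is the number of edges of color $c$ in a cloud, which is the same for both clouds. ∎

### D.2 Reconstruction from a frame

For a state $Y$, let $C_j$ be the $2\times2$ Gram matrix of $(x_j,y_j)$.

**Lemma D.2.** *Let $Y\in\mathcal L(\kappa_3)X$ satisfy the following for non-central points $j,k$ of the same cloud.*

- **(F1)** *If there is a center $o$, then $y_o=\lambda_jy_j$, where $h_4(j)$ determines $\lambda_j$.*
- **(F2)** *If $C_j\ne C_k$, then $\kappa_4(jk)$ and $h_4(j)$ determine $y_j\cdot x_k$.*

*If $x_i$ and $y_i$ are linearly independent for some $i$, then the clouds are congruent.*

*Proof.* Choose $i'$ in the other cloud with $h_5(i')=h_5(i)$. After an orthogonal transformation of that cloud, $(x_{i'},y_{i'})=(x_i,y_i)$. Let $\nu$ be a unit normal to the plane of these two vectors.

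Color the edges with two $h_4$-labels by $\kappa_4$. Color each other edge $jk$ by its label and the Gram matrix of $(x_j-x_k,\,y_j-y_k)$. By (F1), this coloring is $4$-admissible. So $i$ and $i'$ have equal degrees in every color. The center, if present, contributes the same vector of the plane to $(L_cX)_i$ and $(L_cX)_{i'}$, and likewise for $Y$.

Fix a color $c$. For a non-central $c$-neighbor $k$ of $i$ or $i'$, put

$$T_k=\begin{pmatrix}x_i\cdot x_k&x_i\cdot y_k\\y_i\cdot x_k&y_i\cdot y_k\end{pmatrix},\qquad\zeta_k=(\nu\cdot x_k,\ \nu\cdot y_k),\qquad N=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The pair $(T_k,\zeta_k)$ specifies $(x_k,y_k)$. The color determines $C_k$ and the symmetric part $T_0$ of $T_k$. Thus $T_k=T_0+\delta N$, with one unknown $\delta$.

*There are at most two values of $T_k$.* The Gram matrix of $x_i,y_i,x_k,y_k$ is an affine function of $\delta$, and its determinant is a monic quartic. The matrix is positive semidefinite on an interval of values of $\delta$. A null vector at an interior point would be null on the whole interval, which the quartic excludes. Four vectors in $\mathbb R^3$ have a singular Gram matrix, so $\delta$ is an endpoint.

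The degree and the number $y_i\cdot(L_cX)_i$ now determine how often each value occurs. So the multisets of the $T_k$ agree at $i$ and $i'$.

*The sums of the $\zeta_k$ agree.* By the previous step, the vectors $\big(\sum_cw_cL_c(X+\varepsilon Y)\big)_j$ for $j=i$ and $j=i'$ have equal components in the plane. They have equal norms, because the labels agree. Their normal components are therefore polynomials in $(w,\varepsilon)$ with equal squares. After reflecting the second cloud in the plane if necessary, these polynomials are equal. So $\sum_k\zeta_k$ agrees at $i$ and $i'$, for all colors simultaneously.

*The neighbors agree.* Change basis in the span of $X$ and $Y$ so that $C_i=I$. Two values of $T_k$ still differ by a multiple of $N$, and

$$\zeta_k^\top\zeta_k=C_k-T_k^\top T_k.$$

So $T_k$ fixes $\zeta_k$ up to sign. Since the points are distinct, each value of $T_k$ occurs at most twice. If it occurs twice, the two signs are opposite.

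The sum of the $\zeta_k$ thus resolves all signs, with one possible exception. The exception is that two values $T=M+\delta N$ and $T'=M-\delta N$, with $\delta\ne0$, each occur once, and $\zeta'=-\zeta\ne0$.

In that situation (F2) gives $C_k=I$, so $T^\top T=T'^\top T'=I-\zeta^\top\zeta$. The first equality says that $N^\top M$ is antisymmetric, so $M$ is a scalar matrix. Then $T^\top T$ is scalar, which forces $\zeta=0$. The exception therefore does not occur.

The points $i$ and $i'$ thus have the same neighbors in each color. The colors determine the charges of these neighbors, so the clouds are congruent. ∎

### D.3 Three cases

**Case 1: in one cloud, the points with some $h_3$-label $a$ have nonzero sum.** Let $v$ denote this sum in each cloud. Let $K$ be the set of all points not labeled $a$, so that $P_K\in\mathcal L(\kappa_3)$. Put

$$Y=(I-P_a-P_K)X.$$

Then $y_j=\gamma_jv$ at every point. For non-central $j$, the coefficient $\gamma_j$ is nonzero and depends only on whether $j$ has label $a$. At the center it is the same in both clouds. So (F1) holds. Condition (F2) holds because $y_j\cdot x_k=(\gamma_j/\gamma_k)\,y_k\cdot x_k$.

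If some $x_i$ is not parallel to $v$, Lemma D.2 applies. Otherwise the $h_4$-labels give the charge and the signed coordinate along $v$ of every non-central point. The clouds are then congruent by Appendix D.1.

In the remaining two cases, the points with any given $h_3$-label sum to zero in both clouds.

**Case 2: for some color $c$ of $\omega_2$ and some $i$, the vectors $x_i$ and $(L_cX)_i$ are independent.** Put $Y=L_cX$. The $c$-neighbors of a center form a union of label classes, so $y_o=0$ and (F1) holds.

To check (F2), suppose $C_j\ne C_k$. Then $a=h_3(j)$ and $b=h_3(k)$ differ. Let $L^1$ be the part of $L_c$ on edges whose $h_3$-label set contains $a$ but not $b$. Let $L^2$ be the part on edges with label set $\{a,b\}$. The state $P_bX$ equals $X$ on the points labeled $b$, and vanishes elsewhere. Put $V=L^1X$ and $W=L^2P_bX$. Then

$$y_j\cdot x_k=v_j\cdot x_k+\deg_{L^2}(j)\,x_j\cdot x_k+w_j\cdot x_k.$$

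Each term is determined by $\kappa_4(jk)$ and $h_4(j)$, which together also determine $h_4(k)$.

- The first equals $v_j\cdot x_j-(v_j-v_k)\cdot(x_j-x_k)$, because $v_k=0$.
- The second is determined by Lemma D.1, applied to $\omega_3$.
- The third equals $w_k\cdot(P_bX)_k-(w_j-w_k)\cdot\big((P_bX)_j-(P_bX)_k\big)$.

So Lemma D.2 applies.

**Case 3: $(L_cX)_i$ is parallel to $x_i$ for every color $c$ of $\omega_2$ and every non-central $i$.** Following [7], consider the set of directions $x_i/\|x_i\|$ in each cloud. Give each direction a *ray color*, namely the multiset of pairs (radius, charge) on its ray. By Lemma D.1 applied to $\omega_1$, the label $h_2(i)$ determines the ray color of $i$.

Fix a non-central point $i$, an angle, a ray color, and a radius occurring in that ray color. The points $k\ne i$ with these data form a union of $\omega_2$-neighborhoods of $i$, apart from the center. Their sum is therefore parallel to $x_i$. Hence both sets of directions are color-balanced.

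The label counts give the number of points with each ray color. Dividing by the number of points on such a ray gives the number of directions with that color.

Similarly, remove the edges at the center from the histogram of $\omega_2$. What remains gives the number of pairs of points with prescribed ray colors and angle. Dividing by the numbers of points on the two rays gives the inner products between distinct directions, with their multiplicities.

These data agree in the two clouds. By Lemma 2.1, a rotation matches the directions and their ray colors. It matches the centers as well, so the clouds are congruent. ∎

## Appendix E. Proofs for the realization

**Proof of Theorems 5.1 and 4.1.** Fix a non-congruent pair. By Appendix A, $\chi_{30}$ is not matched. Let $Y_t(\theta)$ be the positions of both clouds after $t$ layers. We show by induction that each $Y_t(\theta)$ is a state of depth $t$, and that the Gram matrices of these arrays span $\mathcal G_t$. This is clear for $t=0$.

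Assume it holds for $t$. Take two edges with equal charge pairs and different $\chi_t$-colors. The difference of their squared lengths in $Y_t(\theta)$ is a nonzero analytic function of $\theta$. So, for almost every $\theta$, the charge pair and the current length determine the color.

Distinct exponentials are linearly independent. Hence, for such $\theta$, the Laplacians whose weights are given by single kernels span $\mathcal L(\chi_t)$.

Layer $t+1$ applies $I+a_1L_1+a_2L_2\in\mathcal L(\chi_t)$, where $L_1$ and $L_2$ are two such Laplacians. Its output is therefore a state of depth $t+1$. If $S$ is the old Gram matrix, the coefficient of $a_1a_2$ in the new one is $L_1SL_2+L_2SL_1$. As the parameters vary, these coefficients span $\mathcal G_{t+1}$. This completes the induction.

For almost every choice of layer parameters, the final histograms of charge pairs and lengths thus differ. By the same linear independence, some kernel $\psi$ detects the difference. So $E_\theta(\mathcal X)-E_\theta(\mathcal X')$ is a nonzero analytic function of $\theta$, and its zero set has measure zero. ∎

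**Proof of Corollary 5.2.** We argue as in [7], using a special case of the finite witness theorem [3, Theorem A.2]. Let $F(z;\theta)$ be analytic, with $z$ in an open semialgebraic set of dimension $m$ and $\theta$ in a Euclidean space. Then, for almost every $\theta_1,\dots,\theta_{m+1}$, the equations $F(z;\theta_a)=0$ for all $a$ imply $F(z;\theta)=0$ for all $\theta$.

Apply this to $F=E_\theta(\mathcal X)-E_\theta(\mathcal X')$, with $m=2n(d+3)$. Together with Theorem 5.1, it gives global separation.

On a compact set, a continuous invariant function factors continuously through any continuous globally separating map. The outer function can be approximated uniformly by a feed-forward network. ∎

**Proof of Corollary 5.3.** Choose generic $L_t\in\mathcal L(\chi_{t-1})$, and put $Y_t=L_t\cdots L_1X$. The lengths in $Y_t$ are positive and distinguish the colors of $\chi_t$. Rescale the $L_t$ so that the sets of lengths at times $0,\dots,30$ are pairwise disjoint.

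On centered arrays, $\Phi_p$ acts as the Laplacian with weights $1/n-2p'(s)$, where $s$ is the current squared length. Prescribe $p'$ at the squared lengths of $Y_0,\dots,Y_{29}$ so that gradient descent follows the sequence $Y_t$. Prescribe $p$ at the squared lengths of $Y_{30}$ so that the two final energies differ. This is possible because $\chi_{30}$ is not matched.

These are conditions at no more than $31n(n-1)$ distinct points. Hermite interpolation meets them with a polynomial of degree at most $D=62n(n-1)$. The difference of the final energies is then a nonzero polynomial in the coefficients of $p$, so it vanishes only on a null set. ∎
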